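# Correctness of Dual Space Search via Tight Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the correctness and the query count of the dual space search algorithm of Lim, Jung and Kohli, including its update of vertices and edges. The proof rests on one identity between solution sets of linear equations and needs no general position. For any search box and any exact oracle, we show that the algorithm recovers the Lagrangian dual on the box with exactly one call per vertex of the dual and one per output solution. If each member of the characteristic set is the only minimizer somewhere in the box, which is the convention behind the original statements, the output is the whole characteristic set. We show that this convention is necessary when ties are broken arbitrarily, and that an oracle reporting all ties reveals every minimizer over the box without it.

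## 1 Introduction

Lagrangian relaxation turns a constrained discrete problem into a family of unconstrained ones, indexed by a multiplier $\lambda$. Every minimizer in this family solves the constrained problem for some right hand side, so it is useful to list these minimizers. Lim, Jung and Kohli [6] call the list the characteristic set $\chi_g$. They compute it by maintaining the vertices and edges of a polyhedron that bounds the dual $g$ from above. Their main result, Theorems 1 and 2 of [6], says that the output is $\chi_g$ and that the oracle is called $|\mathcal V_g|+|\chi_g|$ times, where $\mathcal V_g$ is the vertex set of the dual.

A complete proof must show that the update produces the right vertices and edges, that checking the vertices certifies the whole dual, and that no call is wasted. The first task carries the geometry, since a cutting hyperplane may pass through old vertices or contain old edges.

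In this paper, we attach to each point of a polyhedron the solution set of the constraints that are tight there. Adding a constraint either leaves this set alone or intersects it with one hyperplane. This gives a single lemma that treats vertices, edges and degenerate cuts together. The same lemma supplies the stopping certificate and the treatment of ties, and the query count is read off the list that the algorithm keeps. The proofs use only linear algebra and never refer to facets.

The statements in [6] identify the members of $\chi_g$ with the facets of the dual, with a caveat that tied minimizers may be missed. We prove theorems that hold with arbitrary ties, and the statements of [6] are the case in which that identification is valid.

**Related work** Querying the vertices of an outer approximation goes back to Eisner and Severance [2] for one parameter and to Fernández-Baca and Srinivasan [3] for two. The ideas of certifying the result by convexity and of charging each call to a vertex or a cut come from this line of work. The effect of a cut on a polyhedron is also classical. It underlies the double description method [8] and is polar to the beneath-beyond theorem [4, Section 5.2]. Our identity (4) is the polyhedral form of the known rule for faces of an intersection; see [10, Section 5]. We claim none of these ideas, only the short derivation of the full result from (4).

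The closest short proof is that of Csirmaz [1, Theorem 5]. It bounds the calls of an abstract outer approximation algorithm by the number of vertices plus facets. It assumes that the oracle returns facets, which a minimization oracle need not do, and it takes the vertices of each approximation as available. Nemesch, Ruzika, Thielen and Wittmann [9] analyze a parametric version that computes the vertices by a subroutine after each cut. Both arguments thus leave out the update that defines the algorithm of [6]. Our proof includes that update, has no assumption about facets, and gives an exact count.

The authors' own proofs are in the appendix of [7]. There the skeleton is defined through proper convex combinations, and the update, the correctness and the count are three separate results. Our comparison with [7] concerns this organization and is not a line-by-line comparison with that appendix.

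## 2 Setup

Let $f:\{0,1\}^n\to\mathbb R$, $H:\{0,1\}^n\to\mathbb R^m$ and $b\in\mathbb R^m$. The problem of minimizing $f(x)$ subject to $H(x)=b$ has the Lagrangian and dual

$$L(x,\lambda)=f(x)+\lambda^T(H(x)-b),\qquad g(\lambda)=\min_{x\in\{0,1\}^n}L(x,\lambda).\tag{1}$$

Fix a compact box $S\subset\mathbb R^m$ with nonempty interior. In [6], $S=[-M,M]^m$ with $M$ large. For $\lambda\in S$, the oracle $\mathcal O(\lambda)$ returns an arbitrary minimizer of $L(\cdot,\lambda)$.

**Definition 1 (Characteristic set).** *For $T\subseteq\mathbb R^m$, put*

$$\chi_g(T)=\bigcup_{\lambda\in T}\operatorname*{argmin}_x L(x,\lambda),\qquad \chi_g=\chi_g(\mathbb R^m).\tag{2}$$

*A solution $x$ is* essential *if it is the only minimizer of $L(\cdot,\lambda)$ for some $\lambda\in S$.*

Each $x\in\chi_g$ minimizes $f$ among the solutions with the same value of $H$, since they share the second term of $L$ [5]. As $\chi_g$ is finite, $\chi_g([-M,M]^m)=\chi_g$ for large $M$. The convention of [6] that the members of $\chi_g$ correspond to the facets of the dual over $S$ can be written as follows.

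**(C)** *Every member of $\chi_g$ is essential.*

We assume (C) only where we say so. For nonempty $X\subseteq\{0,1\}^n$, define

$$g_X(\lambda)=\min_{x\in X}L(x,\lambda),\qquad \Gamma_X=\{(\lambda,z):\lambda\in S,\ z\le L(x,\lambda)\text{ for all }x\in X\},\tag{3}$$

and let $\Gamma=\Gamma_{\{0,1\}^n}$. Let $P_x$ be the hyperplane $z=L(x,\lambda)$. A point $p=(\lambda_p,z_p)$ is *above* $P_x$ if $z_p>L(x,\lambda_p)$, and *below* it if $z_p<L(x,\lambda_p)$.

**Definition 2 (Tight flat and skeleton).** *Let $K$ be given by finitely many linear inequalities and equations, and let $p\in K$. The* tight flat *$A_K(p)$ is the affine space on which all constraints tight at $p$ hold with equality. If $A_K(p)=\{p\}$, then $p$ is a* vertex. *If $A_K(p)$ is a line, then $K\cap A_K(p)$ is an* edge, generated *by $p$. The vertices and edges form the* skeleton *of $K$.*

A constraint that is slack at $p$ is slack near $p$. A constraint that is tight at a proper convex combination of points of $K$ is tight at each of them. Hence $K\cap A_K(p)$ consists exactly of the points of $K$ that occur in proper convex combinations equal to $p$, so this is the skeleton used in [6, 7]. For the same reasons, an edge is generated precisely by its relative interior points, and its endpoints are vertices. The unbounded edges of $\Gamma_X$ are downward vertical rays. We keep them as rays, following [7], whereas [6] writes $-M$ for their lower end.

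We write $\mathcal V_g$ for the vertex set of $\Gamma$. The identity behind our proof is immediate from Definition 2:

$$A_{K\cap K'}(p)=A_K(p)\cap A_{K'}(p)\qquad\text{for }p\in K\cap K'.\tag{4}$$

We also need the following classical fact, whose usual proof we include.

**Lemma 1.** *A bounded polyhedron $K$ is the convex hull of its vertices.*

*Proof.* Use induction on $\dim A_K(p)$ for $p\in K$. If it is zero, $p$ is a vertex. Otherwise a line through $p$ in $A_K(p)$ meets $K$ in a segment containing $p$. At each endpoint a further constraint, nonconstant on the line, becomes tight. So both endpoints have tight flats of smaller dimension. ∎

## 3 The Algorithm and Its Proof

### 3.1 Algorithm and Main Theorems

Figure 1 gives the algorithm of [6]. An edge *crosses* a hyperplane $P_x$ if it has points both above and below it. $ConvEdge(U)$ denotes the edge set of $\operatorname{conv}U$.

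> 1. Query a corner of $S$ to get $x_0$. Set $X=\{x_0\}$ and let $(\mathcal V,\mathcal E)$ be the skeleton of $\Gamma_X$.
> 2. Arrange $\mathcal V$ as a list, in any order.
> 3. **for** each entry $v$ of $\mathcal V$ in turn **do**
> 4. &emsp; $x=\mathcal O(\lambda_v)$
> 5. &emsp; **if** $v$ is above $P_x$ **then**
> 6. &emsp;&emsp; add $x$ to $X$
> 7. &emsp;&emsp; append $\mathcal V^+=(\mathcal V\cap P_x)\cup\{e\cap P_x: e\in\mathcal E\text{ crosses }P_x\}$ to $\mathcal V$
> 8. &emsp;&emsp; delete $\mathcal V^-=\{u\in\mathcal V: u\text{ is above }P_x\}$ from $\mathcal V$
> 9. &emsp;&emsp; $\mathcal E^-=\{e\in\mathcal E: e\text{ has an endpoint in }\mathcal V^-\}$
> 10. &emsp;&emsp; $\mathcal E^+=\{\text{the part of }e\text{ on or below }P_x: e\in\mathcal E\text{ crosses }P_x\}$
> 11. &emsp;&emsp; $\mathcal E=(\mathcal E\setminus\mathcal E^-)\cup\mathcal E^+\cup ConvEdge(\mathcal V^+)$

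Figure 1: The algorithm $ComputeCharSet$, with output $X$ and $(\mathcal V,\mathcal E)$.

Since $\mathcal V$ is an ordered set, Line 7 does not append a point that is already listed. In [6] the set $\mathcal V^+$ is abbreviated to $\mathcal E\cap P_x$. In [7] it is written as the set of points where $P_x$ meets an edge not contained in $P_x$. That is the set in Line 7, because the edges at a vertex of a full-dimensional polyhedron do not all lie in one hyperplane.

The following theorems hold for every order of the list and every way of breaking ties.

**Theorem 1.** *$ComputeCharSet$ terminates, and its output has the following properties.*

*(i) $g_X=g$ on $S$, and $(\mathcal V,\mathcal E)$ is the skeleton of $\Gamma$.*

*(ii) $X\subseteq\chi_g(S)$, and $X$ contains every essential solution. In particular, $X=\chi_g$ under (C).*

*(iii) $\chi_g(S)=\bigcup_{v\in\mathcal V}\operatorname{argmin}_xL(x,\lambda_v)$.*

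**Theorem 2.** *$ComputeCharSet$ calls the oracle exactly $|\mathcal V_g|+|X|$ times. This is at most $|\mathcal V_g|+|\chi_g|$, with equality under (C).*

### 3.2 Proof for a Single Cut

**Lemma 2.** *Let $(\mathcal V,\mathcal E)$ be the skeleton of $\Gamma_X$, and let $x\in\{0,1\}^n$ be arbitrary. Then $\Gamma_X\cap P_x=\operatorname{conv}\mathcal V^+$, and Lines 7–11 produce the skeleton of $\Gamma_{X\cup\{x\}}$.*

*Proof.* Write $K=\Gamma_X$, $K'=\Gamma_{X\cup\{x\}}$, $P=P_x$ and $Q=K\cap P$. For $p\in K'$, identity (4) gives

$$A_{K'}(p)=\begin{cases}A_K(p)&\text{if }p\text{ is below }P,\\ A_K(p)\cap P=A_Q(p)&\text{if }p\in P.\end{cases}\tag{5}$$

By the second case, the vertices and edges of $K'$ lying in $P$ are those of $Q$. A hyperplane through $p$ lowers the dimension of $A_K(p)$ by at most one. So $p\in Q$ is a vertex of $Q$ exactly when $A_K(p)$ is a point or a line not contained in $P$, that is, when $p\in\mathcal V^+$. The polyhedron $Q$ is bounded because $S$ is. Lemma 1 gives $Q=\operatorname{conv}\mathcal V^+$, so the edge set of $Q$ is $ConvEdge(\mathcal V^+)$. By (5), it includes every old edge lying in $P$.

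By the first case, the remaining vertices of $K'$ are the old vertices below $P$, and the remaining edges are the sets $e\cap K'$ for old edges $e$ having a point below $P$. Since rays point downward, $\mathcal E^-$ consists of the old edges having a point above $P$. The sets $e\cap K'$ are therefore the members of $\mathcal E^+$ together with the members of $\mathcal E\setminus\mathcal E^-$ not lying in $P$. The two cases together give exactly the output of Lines 7–11. ∎

### 3.3 Proof for the Whole Run

*Proof of Theorems 1 and 2.* By Lemma 2, $(\mathcal V,\mathcal E)$ is the skeleton of $\Gamma_X$ after every iteration. Call an iteration a *cut* if the test in Line 5 succeeds, and a *confirmation* otherwise.

A cut at $v$ deletes $v$. It also adds a new element to $X$, because $v\in\Gamma_X$ is above $P_x$. So there are finitely many cuts, each appending finitely many points, and the loop ends. A confirmation at $v$ shows that $z_v\le g(\lambda_v)$, that is, $v\in\Gamma$. Such a point is above no $P_x$, so it stays in the list and is not queried again. Conversely, every entry of the final list has survived its query and hence was confirmed. Thus the confirmations correspond bijectively to the final $\mathcal V$, while the initial call and the cuts correspond bijectively to the final $X$. At termination,

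$$\mathcal V\subseteq\Gamma\qquad\text{and the number of calls is }|\mathcal V|+|X|.\tag{6}$$

If $\Gamma_X$ has no point above $P_x$, then no edge crosses $P_x$, and Lemma 2 reads

$$\Gamma_X\cap P_x=\operatorname{conv}(\mathcal V\cap P_x).\tag{7}$$

For $\lambda\in S$, the point $(\lambda,g_X(\lambda))$ lies in $\Gamma_X\cap P_x$ for some $x\in X$. By (6) and (7) it lies in the convex set $\Gamma$, so $g_X(\lambda)\le g(\lambda)$. The reverse inequality is trivial. Hence $\Gamma_X=\Gamma$, which proves (i).

Every member of $X$ is an oracle answer, so $X\subseteq\chi_g(S)$. If $x$ is the only minimizer at some $\lambda\in S$, then $g_X(\lambda)=g(\lambda)$ forces $x\in X$. This proves (ii), and Theorem 2 follows from (6), (i) and (ii).

Finally, let $x\in\chi_g(S)$. Then $\Gamma_X=\Gamma$ meets $P_x$ and has no point above it. By (7), $P_x$ contains some $v\in\mathcal V$, and so $L(x,\lambda_v)=z_v\le g(\lambda_v)$. This gives one inclusion in (iii), and the other holds by definition. ∎

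Each vertex of $\Gamma=\Gamma_X$ is determined by $m+1$ of its $|X|+2m$ constraints. For constant $m$, the number of calls is therefore $O(|\chi_g|^{m+1})$, as stated in [6].

### 3.4 Oracles and Ties

Condition (C) is exactly what the statements of [6] need if they are to hold for every oracle. If (C) fails, some $x\in\chi_g$ is never the only minimizer on $S$, so there is an oracle that never returns it. For that oracle $X\ne\chi_g$, and by Theorem 2 there are fewer than $|\mathcal V_g|+|\chi_g|$ calls.

For example, let $n=2$, $m=1$, $f=0$, $b=0$, $H(x)=x_1-x_2$ and $S=[-M,M]$. Then $g(\lambda)=-|\lambda|$, and all four solutions tie at $\lambda=0$. The algorithm outputs $\{(1,0),(0,1)\}$ after five calls, while $|\mathcal V_g|+|\chi_g|=7$.

An oracle that reports all ties is also considered in [6]. In that case, run Figure 1 with any one member of each answer and record the others. Every final vertex is queried, so by Theorem 1(iii) the union of the answers is $\chi_g(S)$. For large $M$, this recovers all of $\chi_g$ with at most $|\mathcal V_g|+|\chi_g|$ calls, without (C).

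## 4 Application to Image Segmentation

The count in terms of $|X|$ is useful in the segmentation problem of [6]. There $x$ labels the $n$ pixels of a four-neighbour grid, and $H(x)\in\mathbb Z^2$ records the size and the boundary length of the foreground. The box $S$ is a rectangle on which $L$ is submodular, so a minimum cut serves as the oracle. Ties can make $\chi_g$ exponentially large, as $f=0$ shows.

The output is small regardless of ties. Two members of $\chi_g$ with the same value of $H$ have the same value of $f$, and hence the same hyperplane. A hyperplane already in use cannot cut, so $H$ is injective on $X$. The grid has at most $2n$ neighbouring pairs, which gives $|X|\le(n+1)(2n+1)$.

Truncating $\Gamma$ by a low horizontal plane gives a three-dimensional polytope with $|\mathcal V_g|+4$ vertices and at most $|X|+5$ facets. By Euler's formula, such a polytope with $F$ facets has at most $2F-4$ vertices, so $|\mathcal V_g|\le2|X|+2$. Theorem 2 then bounds the number of minimum cut computations by $3(n+1)(2n+1)+2$.
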